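\documentclass[final,leqno]{siamltex}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\Std{\operatorname{StdDev}}
\def\re{\operatorname{Re}}

\title{A Short Proof of the Variance Formulas for Deflated Trace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic trace estimators are often accelerated by removing the dominant
singular triplets of the matrix. For $N\times N$ matrices with random unitary
singular vectors, Gambhir, Stathopoulos, and Orginos found the expected variance
of the Hutchinson estimator after $k$ triplets are removed, and they bounded the
relative standard deviation of that variance by ${\cal O}((N-k)/N^{3/2})$.

We give a short proof of their theorem. We transform the matrix in two
coordinates at a time and add up the resulting changes in its squared
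off-diagonal norm. The sum is an affine function of that squared norm, and this
one identity determines both the mean and the size of the fluctuations. The only
other input is the fourth moment of a coordinate of a unitarily invariant vector.
For Hermitian and non-Hermitian matrices, and for every $k$, the proof gives the
stronger bound $2/N^{3/2}$.
\end{abstract}

\section{Introduction}
When a matrix $A$ is accessible only through its action on vectors, as is the
inverse of a large sparse matrix, its trace is usually estimated by the method of
Hutchinson \cite{Hutchinson}. One averages samples of $t(A)=z^HAz$, where we take
the entries of $z$ to be independent and uniform on $\{\pm1,\pm i\}$. The error of
one sample is $\sum_{p\neq q}a_{pq}\bar z_pz_q$. The products $\bar z_pz_q$,
$p\ne q$, are orthonormal random variables with mean zero, so
\begin{equation}
\Var(t(A))=\sum_{p\neq q}|a_{pq}|^2 .
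\label{eq:hutch}
\end{equation}

Deflation treats the $k$ largest singular triplets of $A$ exactly and samples only
the remainder $A_R$. This lowers the Frobenius norm, but it need not lower
(\ref{eq:hutch}). Gambhir, Stathopoulos, and Orginos \cite{GSO} quantified the
effect for Haar distributed singular vectors. Their main theorem expresses the
expectation of $\Var(t(A_R))$ through the mean and the variance of the remaining
singular values, and it bounds the relative standard deviation by
${\cal O}((N-k)/N^{3/2})$. They also remark, without proof, that ${\cal O}(1/N)$
holds. Their argument expands (\ref{eq:hutch}) in the entries of the singular
vectors and uses a table of mixed moments of degree up to eight.

In the Hermitian case, the same random variable appears, up to an affine change,
when a quantum state is measured in a random basis; see \cite{CLO,ALL}. The
closest work we know is by Lee and Wadhwa \cite[Lemmas 3.4 and 3.5]{LW}, who
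compute its mean and variance exactly. They evaluate spherical moments of degree
up to eight as sums over permutations, and they correlate two basis vectors by
conditioning one on the other. Their formulas imply the Hermitian half of
Theorem \ref{thm:main} below, including the constant, so for that half only the
proof is new.

In this paper we avoid these moment calculations. We compute no moment of degree
eight and no correlation between different diagonal entries. Instead, we compare
the matrix with copies of itself that have been modified in two coordinates. This
proves the whole theorem of \cite{GSO} with the bound $2/N^{3/2}$, which implies
both of the rates stated there.

The tools are classical. Lemma \ref{lem:pair} is the variance identity from
Stein's method of exchangeable pairs \cite{Stein}, in a form that needs only equal
distributions (cf.\ \cite{Rollin}). Swapping two columns is the usual way to apply
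that method to Hoeffding's permutation statistic \cite{Hoeffding,ChenFang}. Meckes
and Meckes \cite{MM} applied it, with infinitesimal rotations, to linear functions
of a matrix with prescribed eigenvalues. Following the off-diagonal norm through a
plane rotation is the basis of Jacobi's eigenvalue method; see \cite{DS} for the
average over all planes. The rotation argument in Lemma \ref{lem:four} is of the
kind used in \cite[Section 4.2]{HP} and in \cite{GSO}. Our contribution is to
combine these ideas through identities (\ref{eq:sumN}) and (\ref{eq:sumH}). The
proof of the theorem does not rely on any cited result.

\section{The effect of transformations in two coordinates}
We need two elementary facts. The first recovers the mean and the variance of a
random variable from perturbations that preserve its distribution.

\begin{lemma}
\label{lem:pair}
Let $X,\,X+\delta_1,\ldots,X+\delta_M$ be bounded real random variables with the
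same distribution. If $\sum_j\delta_j=\lambda(c-X)$ for constants $\lambda>0$ and
$c$, then
\[
E(X)=c,\qquad \Var(X)=\frac1{2\lambda}\sum_{j=1}^M E(\delta_j^2).
\]
\end{lemma}
\begin{proof}
Equality of the first two moments of $X$ and $X+\delta_j$ gives $E(\delta_j)=0$
and $E(\delta_j^2)=-2E(X\delta_j)$. Summing over $j$ gives $E(X)=c$ and
$\sum_jE(\delta_j^2)=2\lambda E(X(X-c))=2\lambda\Var(X)$.
\end{proof}

For the second fact, note that $(2\re\zeta)^2=2|\zeta|^2+2\re(\zeta^2)$. Hence, for
a bounded complex random variable $\zeta$,
\begin{equation}
E((2\re\zeta)^2)=2E(|\zeta|^2)
\quad\mbox{if $\zeta$ and $i\zeta$ have the same distribution.}
\label{eq:phase}
\end{equation}

\begin{lemma}
\label{lem:four}
If a bounded random vector $w\in\mathbb{C}^n$ has a unitarily invariant
distribution, then
\[
E(|w_1|^4)=\frac{2E(\|w\|^4)}{n(n+1)} .
\]
For $n\geq2$, this is also the value of $E((|w_1|^2-|w_2|^2)^2)$.
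\end{lemma}
\begin{proof}
The case $n=1$ is trivial. Otherwise, let $\alpha=E(|w_1|^4)$ and
$\beta=E(|w_1w_2|^2)$. Replacing $(w_1,w_2)$ by $(w_1+w_2,\,w_1-w_2)/\sqrt2$ turns
$|w_1|^2-|w_2|^2$ into $2\re(w_1\bar w_2)$. By (\ref{eq:phase}),
\[
2\alpha-2\beta=E((|w_1|^2-|w_2|^2)^2)=2\beta .
\]
Thus $\alpha=2\beta$, and $E(\|w\|^4)=n\alpha+n(n-1)\beta=n(n+1)\alpha/2$.
\end{proof}

\subsection{Application to random singular vectors}
We use the model of \cite[Section 2.1]{GSO}. Fix $N\geq2$, $0\leq k<N$, and
$\sigma_1\geq\cdots\geq\sigma_N\geq0$, and let
\[
A=U\operatorname{diag}(\sigma_1,\ldots,\sigma_N)V^H,\qquad
A_R=U\operatorname{diag}(0,\ldots,0,\sigma_{k+1},\ldots,\sigma_N)V^H .
\]
In the \emph{non-Hermitian case}, $U$ and $V$ are independent Haar unitary
matrices. In the \emph{Hermitian case}, $U$ is Haar unitary and $V=U$. The variance
of the estimator with respect to $z$,
\[
X=\Var(t(A_R)),
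\]
is a function of $U$ and $V$. From now on, all expectations are over these
matrices.

\begin{theorem}
\label{thm:main}
Let $\mu_k=\frac1{N-k}\sum_{m>k}\sigma_m$ and
$V_k=\frac1{N-k}\sum_{m>k}(\sigma_m-\mu_k)^2$. Then
\begin{align*}
E(X)&=(N-k)\Big(1-\frac1N\Big)(V_k+\mu_k^2)
&&\mbox{in the non-Hermitian case,}\\
E(X)&=(N-k)\Big(V_k\frac N{N+1}+\mu_k^2\frac k{N+1}\Big)
&&\mbox{in the Hermitian case.}
\end{align*}
In both cases, $\Std(X)\leq 2N^{-3/2}E(X)$.
\end{theorem}
\begin{proof}
Let $B=A_R$ in the non-Hermitian case and $B=A_R-\frac1N\Tr(A_R)I$ in the Hermitian
case. In either case $B=U\operatorname{diag}(s)V^H$ for a fixed real vector $s$, so
$F=\|B\|_F^2=\sum_ms_m^2$ is not random. Explicitly,
\begin{equation}
\mbox{non-Hermitian: }F=(N-k)(V_k+\mu_k^2),\qquad
\mbox{Hermitian: }F=(N-k)\Big(V_k+\frac kN\mu_k^2\Big),
\label{eq:F}
\end{equation}
since the shift subtracts $\Tr(A_R)^2/N=(N-k)^2\mu_k^2/N$. The shift does not affect
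off-diagonal entries, so (\ref{eq:hutch}) gives
\[
X=\sum_{p\neq q}|b_{pq}|^2=F-\sum_p|b_{pp}|^2 .
\]
The squared norm of the first row of $B$ is $\rho=\sum_ms_m^2|u_{1m}|^2$. By the
Cauchy--Schwarz inequality, and by Lemma \ref{lem:four} for the first row of $U$,
\begin{equation}
E(\rho^2)\leq F\sum_ms_m^2E(|u_{1m}|^4)=\frac{2F^2}{N(N+1)} .
\label{eq:row}
\end{equation}

\emph{Non-Hermitian case.}
Multiplying $B$ on either side by a fixed unitary matrix preserves its
distribution. In particular, so does swapping columns $p$ and $q$, which changes $X$
by
\[
\delta_{pq}=(|b_{pp}|^2-|b_{pq}|^2)+(|b_{qq}|^2-|b_{qp}|^2).
\]
The sum of these $N(N-1)/2$ changes is
\begin{equation}
\sum_{p<q}\delta_{pq}=(N-1)(F-X)-X=(N-1)F-NX .
\label{eq:sumN}
\end{equation}
Lemma \ref{lem:pair} applies with $\lambda=N$ and gives $E(X)=(N-1)F/N$, which is the
first formula. Both parentheses in $\delta_{pq}$ are distributed as
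$|b_{11}|^2-|b_{12}|^2$, so $E(\delta_{pq}^2)\leq4E((|b_{11}|^2-|b_{12}|^2)^2)$.
Using Lemma \ref{lem:pair}, then Lemma \ref{lem:four} for the first row of $B$, and
then (\ref{eq:row}),
\[
\Var(X)\leq(N-1)E((|b_{11}|^2-|b_{12}|^2)^2)
=\frac{2(N-1)E(\rho^2)}{N(N+1)}
\leq\frac{4E(X)^2}{(N-1)(N+1)^2}\leq\frac{4E(X)^2}{N^3}.
\]

\emph{Hermitian case.}
Now $Q^HBQ$ is distributed as $B$ for every fixed unitary $Q$. For $p<q$ and
$\omega\in\{1,i\}$, let $Q$ be the identity matrix with columns $p$ and $q$ replaced
by $(e_p+\omega e_q)/\sqrt2$ and $(e_p-\omega e_q)/\sqrt2$. In terms of real numbers
$a,h,x,y$, the principal submatrices on $\{p,q\}$ are
\begin{equation}
\underbrace{\begin{pmatrix}a+h&x+iy\\x-iy&a-h\end{pmatrix}}_{B},\qquad
\underbrace{\begin{pmatrix}a+x&h-iy\\h+iy&a-x\end{pmatrix}}_{Q^HBQ,\ \omega=1},\qquad
\underbrace{\begin{pmatrix}a-y&h-ix\\h+ix&a+y\end{pmatrix}}_{Q^HBQ,\ \omega=i}.
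\label{eq:blocks}
\end{equation}
The other diagonal entries are unchanged, so the two transformations change $X$ by
$2(h^2-x^2)$ and $2(h^2-y^2)$. These add up to $(b_{pp}-b_{qq})^2-2|b_{pq}|^2$.
Because $\Tr(B)=0$, the sum of all $N(N-1)$ changes is
\begin{equation}
\sum_{p<q}(b_{pp}-b_{qq})^2-X=N\sum_pb_{pp}^2-X=NF-(N+1)X .
\label{eq:sumH}
\end{equation}
Lemma \ref{lem:pair} applies with $\lambda=N+1$ and gives $E(X)=NF/(N+1)$, which is
the second formula.

The two changes can also be written as $2\re((h-ix)^2)$ and $2\re((h-iy)^2)$. By
(\ref{eq:blocks}), $h-ix$ and $h-iy$ are off-diagonal entries of matrices distributed
as $B$. Hence every change is distributed as $2\re(b_{12}^2)$. Conjugating $B$ by
unitary matrices that fix $e_1$ shows that
$w=(b_{12},\ldots,b_{1N})\in\mathbb{C}^{N-1}$ has a unitarily invariant distribution.
In particular, (\ref{eq:phase}) applies to $\zeta=b_{12}^2$, so every change has mean
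square $2E(|b_{12}|^4)$. Using Lemma \ref{lem:pair}, then Lemma \ref{lem:four}, and
then (\ref{eq:row}) with $\|w\|^2\leq\rho$,
\begin{equation}
\Var(X)=\frac{N(N-1)}{N+1}E(|b_{12}|^4)=\frac{2E(\|w\|^4)}{N+1}
\leq\frac{4F^2}{N(N+1)^2}=\frac{4E(X)^2}{N^3},
\label{eq:varH}
\end{equation}
which completes the proof.
\end{proof}

{\bf Remark 1.} The constant $2$ cannot be lowered in the Hermitian case. Take
$k=N-1$ and $\sigma_N=1$. Then $E(X)=(N-1)/(N+1)$ and $\|w\|^2=\tau(1-\tau)$, where
$\tau=|u_{1N}|^2$ has the beta density $(N-1)(1-\tau)^{N-2}$ on $[0,1]$. The
equalities in (\ref{eq:varH}) give
\[
\frac{\Std(X)}{E(X)}=\frac2{\sqrt{(N-1)(N+2)(N+3)}}\sim\frac{2}{N^{3/2}} .
\]

{\bf Remark 2.} The shift to a traceless matrix also repairs a step in \cite{GSO}.
There, the relative bound is deduced from $E(X)\geq(N-k)\mu_k^2$. In the Hermitian
case this inequality fails, even up to a constant: for $k=0$ we have
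$E(X)=N^2V_0/(N+1)$, which can be arbitrarily small with $\mu_0$ fixed.

{\bf Remark 3.} According to \cite[Remark 5]{GSO}, the original form of the theorem
holds for any random unitary $U,V$ such that the quantities
$\Delta_{ml}=\sum_p\bar u_{pm}v_{pm}u_{pl}\bar v_{pl}$ have their Haar expectations
and have standard deviations at most $CN^{-3/2}$. This extension follows quickly.
Expanding the diagonal of $B$ gives the deterministic identity of \cite{GSO},
\[
X=\sum_ms_m^2-\sum_{m,l}s_ms_l\Delta_{ml},
\]
which in the Hermitian case is valid with or without the shift in $s$. Thus $E(X)$
keeps its Haar value, which is at least $F/2$, and
$\Std(X)\leq CN^{-3/2}\|s\|_1^2$ by the triangle inequality. In the non-Hermitian
case, $\|s\|_1^2\leq(N-k)F$. In the Hermitian case with $k\leq N/2$, the shifted vector
satisfies $\|s\|_1^2\leq NF\leq2(N-k)F$. With $k>N/2$, the unshifted vector satisfies
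$\|s\|_1^2=(N-k)^2\mu_k^2\leq2(N-k)F$ by (\ref{eq:F}). In all cases,
$\Std(X)\leq4C(N-k)N^{-3/2}E(X)$.

Finally, we recover the criterion of \cite{GSO} for deflation to be beneficial.

\begin{corollary}
In the non-Hermitian case, deflation never increases the expected variance. In the
Hermitian case, it decreases the expected variance if and only if
\[
\mu_0^2-\frac{(N-k)^2}{N^2}\mu_k^2<\frac1N\sum_{m=1}^k\sigma_m^2 .
\]
\end{corollary}
\begin{proof}
In each case $E(X)$ is $F$ times a positive factor that does not depend on $k$.
Deflation subtracts from $F$ the amount $\sum_{m\leq k}\sigma_m^2$ in the
non-Hermitian case, and $\sum_{m\leq k}\sigma_m^2-N\mu_0^2+(N-k)^2\mu_k^2/N$ in the
Hermitian case.
\end{proof}

\section{Conclusion}
We have derived the expectation and the concentration of the deflated Hutchinson
variance from one summation identity for each type of matrix. Column swaps suffice
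for non-Hermitian matrices, and two changes of basis in each coordinate plane
suffice for Hermitian ones. The resulting bound shows that, for Haar singular
vectors, the prediction of \cite{GSO} has a relative root mean square error of at
most $2/N^{3/2}$, whatever the spectrum and the size of the deflation space.

\begin{thebibliography}{99}

\bibitem{ALL}
{\sc A.~Anshu, Z.~Landau, and Y.~Liu},
{\em Distributed quantum inner product estimation}, arXiv:2111.03273, 2021.

\bibitem{ChenFang}
{\sc L.~H.~Y. Chen and X.~Fang},
{\em On the error bound in a combinatorial central limit theorem},
Bernoulli, 21 (2015), pp.~335--359.

\bibitem{CLO}
{\sc S.~Chen, J.~Li, and R.~O'Donnell},
{\em Toward instance-optimal state certification with incoherent measurements},
arXiv:2102.13098, 2021.

\bibitem{DS}
{\sc I.~Detherage and R.~Shah},
{\em Matrix factorizations with uniformly random pivoting}, arXiv:2505.02023, 2025.

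\bibitem{GSO}
{\sc A.~S. Gambhir, A.~Stathopoulos, and K.~Orginos},
{\em Deflation as a method of variance reduction for estimating the trace of a
matrix inverse}, arXiv:1603.05988, 2016.

\bibitem{HP}
{\sc F.~Hiai and D.~Petz},
{\em The Semicircle Law, Free Random Variables and Entropy},
American Mathematical Society, 2000.

\bibitem{Hoeffding}
{\sc W.~Hoeffding},
{\em A combinatorial central limit theorem},
Ann. Math. Statist., 22 (1951), pp.~558--566.

\bibitem{Hutchinson}
{\sc M.~F. Hutchinson},
{\em A stochastic estimator of the trace of the influence matrix for Laplacian
smoothing splines}, Comm. Statist. Simulation Comput., 19 (1990), pp.~433--450.

\bibitem{LW}
{\sc J.~Lee and C.~Wadhwa},
{\em Optimal purity estimation with incoherent measurements}, arXiv:2609.40248, 2026.

\bibitem{MM}
{\sc E.~S. Meckes and M.~W. Meckes},
{\em Random matrices with prescribed eigenvalues and expectation values for random
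quantum states}, Trans. Amer. Math. Soc., 373 (2020), pp.~5141--5170.

\bibitem{Rollin}
{\sc A.~R\"ollin},
{\em A note on the exchangeability condition in Stein's method},
Statist. Probab. Lett., 78 (2008), pp.~1800--1806.

\bibitem{Stein}
{\sc C.~Stein},
{\em Approximate Computation of Expectations},
Institute of Mathematical Statistics, 1986.

\end{thebibliography}
\end{document}
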